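# THE EXACT THRESHOLD FOR TIME SERIES IMPUTATION WHEN THE LARGE VALUES ARE MISSING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when Fourier $L^1$ minimization recovers a time series $f:\mathbb Z_N\to\mathbb R$ whose values are deleted according to their size. Here $N$ is prime, and $f$ has independent random Fourier coefficients, a fixed proportion of which are nonzero. Exact recovery has a sharp threshold, given by an explicit formula in four quantities: the sparsity, the Fourier ratio, the proportion of observed values, and their variance. In particular, we obtain the phase transition for Fourier declipping. For equal amplitudes, deleting the top third of the values in place of a random third lowers the recoverable proportion of frequencies from about $0.36$ to about $0.18$. Adding one linear term to the objective raises it to about $0.52$. We also prove a Talagrand-type inequality for missing sets that are determined by the signal.

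## 1. Introduction

Let $f:\mathbb Z_N\to\mathbb R$ be a time series, with Fourier transform
$$\widehat f(m)=N^{-\frac12}\sum_{x\in\mathbb Z_N}f(x)e^{-2\pi ixm/N}.$$
Norms on $\mathbb Z_N$ refer to counting measure. When the values on a set $M\subset\mathbb Z_N$ are missing, Logan's method fills them in by choosing, among real functions,
$$g\in\operatorname*{argmin}_u\|\widehat u\|_1\quad\text{subject to}\quad u=f\text{ on }M^c.\tag{1}$$
This method is well understood when $M$ is random and independent of $f$. In practice, a value is often missing because it is large, as when a sensor saturates. Then $M$ is a function of $f$, and there is no separate randomness in the sampling to exploit. We find the exact range in which Equation (1) succeeds in this situation.

### 1.1. Previous Results

A set is called *generic* if its elements are selected independently with a common probability. Burstein, Iosevich, Mayeli, and Nathan [5] used a theorem of Talagrand [19] to analyze Equation (1) for generic $M$. Their error bounds were sharpened by Bernfield et al. [2]. These results allow order $N/\log N$ missing values and order $N/(\log N\log\log N)$ frequencies. See [4] for recent work on the underlying comparison of $L^1$ and $L^2$ norms.

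The starting point of this paper is the experiment in [2, Section 3]. There, imputation deteriorates sharply when the upper or lower third of the values is removed in place of a random third. The theorems of [2] do not cover these cases.

For independent missing sets, the sharp threshold was recently established by Chen, Zhang, Ji, Dong, and Liu. It is the complex form [13] of the Donoho–Tanner curve [9]. Throughout, $\Theta$ is a standard complex Gaussian, so that $\mathbb E|\Theta|^2=1$.

**Theorem 1** ([8]). *Let $M,S\subset\mathbb Z_N$ be independent uniformly random sets with $|M|/N\to p$ and $|S|/N\to\rho$, where $0<p,\rho<1$. Let $f$ be complex, and let $\widehat f$ have support $S$ and independent uniform phases. The probability that $L^1$ minimization recovers $f$ tends to one if*
$$\min_{\tau\ge0}\left\{\rho(1+\tau^2)+(1-\rho)\mathbb E(|\Theta|-\tau)_+^2\right\}<1-p,$$
*and tends to zero if the reverse strict inequality holds.*

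Recovering the largest values of a Fourier-sparse signal is known as declipping [20]. The coherence bounds in [18] apply to it, but require $|S||M|$ to be at most of order $N$. Stronger guarantees are known when the Fourier matrix is replaced by independent random measurement vectors [1, 11].

### 1.2. Our Results

Let $N=2n+1$ be prime. *With high probability* means with probability tending to one as $N\to\infty$ through the primes.

**Definition 1.** Fix a rotation-invariant complex random variable $X$ with sub-Gaussian tails. Assume that $\mathbb E|X|^2=1$, and put
$$\rho=\Pr(X\ne0),\qquad r=\mathbb E|X|,$$
where $0<\rho<1$. The associated *random series* $f$ is defined by taking $\widehat f(1),\dots,\widehat f(n)$ to be independent copies of $X$, with $\widehat f(-m)=\overline{\widehat f(m)}$ and $\widehat f(0)=0$. We write $S$ for the support of $\widehat f$.

Each value $f(x)$ is asymptotically standard normal. The number $r$ is the limit of $N^{-1/2}\|\widehat f\|_1/\|\widehat f\|_2$, the normalized *Fourier ratio* [6]. We have $r^2\le\rho$, with equality when all nonzero amplitudes are equal.

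**Definition 2.** A *deletion rule* is a step function $\pi:\mathbb R\to[0,1]$ with finitely many steps. Given $f$, each $x$ is placed in $M$ independently with probability $\pi(f(x))$. Let $Z$ be a standard normal variable, declared missing with probability $\pi(Z)$. Put $p=\mathbb E\pi(Z)$ and $q=1-p$, and assume that $0<p<1$.

A constant rule produces a generic set. The indicator of a half-line deletes the top or bottom values. For $\kappa>0$, define
$$\Delta(\kappa)=\min_{\tau\ge0}\left\{\rho+\big(\rho+(\kappa-1)r^2\big)\tau^2+(1-\rho)\,\mathbb E(|\Theta|-\tau)_+^2\right\}.\tag{2}$$
Positive constants $c,C$ may depend on the fixed data, but not on $N$.

**Theorem 2.** *Let $f$ and $M$ be as in Definitions 1 and 2, and set*
$$\gamma=q\operatorname{Var}(Z\mid Z\text{ is observed}),\qquad \kappa=\frac{q(1-\gamma)}{p\gamma}.\tag{3}$$

(i) *If $\Delta(\kappa)<q$, then, with high probability, $f$ is the unique minimizer in Equation (1).*

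(ii) *If $\Delta(\kappa)>q$, then, with high probability, every minimizer satisfies $\|g-f\|_2\ge c\|f\|_2$.*

**Remark 1.** A generic set has $\kappa=1$, which gives the curve in Theorem 1. The function $\Delta$ is strictly increasing. Thus a rule is worse than generic deletion exactly when it reduces the variance of the observed values. The Fourier ratio controls the size of this effect.

**Remark 2.** In declipping, one usually also requires $u$ to lie beyond the clipping level on $M$, on the appropriate side. Almost surely, $f$ satisfies these constraints strictly. By convexity, they do not affect whether $f$ is the unique minimizer. Theorem 2 therefore gives the exact recovery threshold for that program too.

Knowledge about the size of the missing values does help when it is placed in the objective. Fix a finite partition of $\mathbb R$ into intervals, and suppose that we know which cell contains each missing value. The trivial partition is allowed. On a cell $I$, define
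$$y(z)=\mathbb E[Z\mid Z\in I,\ Z\text{ is missing}],$$
with $y=0$ if this event has probability zero.

**Theorem 3.** *Set $\gamma=1-\mathbb E[\pi(Z)(Z-y(Z))^2]$ and $\kappa=q(1-\gamma)/(p\gamma)$. Consider the problem of minimizing*
$$J(u)=\|\widehat u\|_1-\frac r\gamma\sum_{x\in M}y(f(x))\,u(x)\quad\text{subject to}\quad u=f\text{ on }M^c.\tag{4}$$
*If $\Delta(\kappa)<q$, then, with high probability, $f$ is the unique minimizer. If $\Delta(\kappa)>q$, then, with high probability, $f$ is not a minimizer. The latter conclusion persists if $y$ in Equation (4) is replaced by any fixed function that is constant on the cells.*

**Remark 3.** Suppose that $\pi$ is the indicator of an interval or half-line, and take the trivial partition. Then $\gamma=1-p\operatorname{Var}(Z\mid Z\text{ is missing})>q$, so $\kappa<1$. With the linear term, every such deletion has a strictly better threshold than generic deletion.

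The last result is a Talagrand-type inequality in which $M$ depends on $f$ and the frequencies of $f$ are omitted from the right-hand side. It is what makes the recovery above exact.

**Theorem 4.** *Suppose that $\rho<q$. With high probability, every real function $h$ supported in $M$ satisfies*
$$\left(\frac1N\sum_{m\in\mathbb Z_N}|\widehat h(m)|^2\right)^{\frac12}\le(\log N)^C\,\frac1N\sum_{m\notin S}|\widehat h(m)|.\tag{5}$$

A dimension count shows that Equation (5) fails when $\rho>q$.

**Remark 4.** We follow the plan of [8]: construct an approximate certificate or a descent direction by iteration, and use random thinning of the support to obtain exact recovery. The iteration is of the kind introduced in [3, 12]. The main new tool is Lemma 1, which treats time and frequency multipliers depending on the same random variables. A related estimate for linearized iterations with Hadamard matrices appears in [10]. Linear terms resembling the one in Equation (4) are used in one-bit sensing [16].

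## 2. Proofs of Theorems

Write $L=\log N$. Let $Z,Z',\Xi$ be standard real Gaussians and $\Omega,\Theta$ standard complex Gaussians, all independent. By the quantile transform, we may take
$$X=\Phi(\Omega),\qquad \Phi(w)=\varphi(|w|)\frac{w}{|w|},$$
where $\varphi$ is nondecreasing, vanishes near zero, and satisfies $0\le\varphi(t)\le C(1+t)$.

Let $\omega,\nu,\xi_0$ be independent standard Gaussian vectors in $\mathbb R^N$, which we call the *seeds*. We realize the model as
$$\widehat f(m)=\Phi(\widehat\omega(m))\quad(m\neq0),\qquad M=\{x:(f(x),\nu(x))\notin\mathcal O\},$$
where $\mathcal O\subset\mathbb R^2$ is a finite union of possibly unbounded rectangles. Put $O=1_{\mathcal O}(Z,Z')$.

A function $H$ of a standard Gaussian vector $V$ of fixed dimension is *regular* if $|H(v)|\le C(1+|v|)$ and
$$\mathbb E\sup_{|v|\le s}|H(V+v)-H(V)|^2\le Cs^c\qquad(0<s\le1).$$
Regularity is preserved by sums, by composition with a Lipschitz function on the left, and by multiplication by a bounded regular function. Indicators of rectangles and discs are regular. So are $\Phi$ and $\operatorname{sgn}\Phi$, where $\operatorname{sgn}0=0$. For $\Phi$, this follows from the monotonicity and linear growth of $\varphi$, since $|\Omega|$ has a bounded density with Gaussian decay.

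A function $G:\mathbb C^2\to\mathbb C$ is *equivariant* if it commutes with simultaneous rotations and with conjugation. For real vectors $u,v$, we define $G(\widehat u,\widehat v)$ coordinatewise for $m\ne0$ and set it to zero at $m=0$. The result is again the transform of a real vector.

The following proposition produces a vector with prescribed behavior in both time and frequency. Below, $G_\Theta$ is the real $2\times2$ Jacobian in the second variable, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Proposition 1.** *Let $F(Z,Z',\Xi)$ be real and $G(\Omega,\Theta)$ be equivariant. Assume that both are regular and uniformly Lipschitz in their last variable. Suppose that*
$$\mathbb EF=0,\quad \mathbb EFZ=\operatorname{Re}\mathbb EG\overline X=\alpha,\quad \mathbb EF\Xi=\beta>0,\quad \operatorname{Re}\mathbb EG\overline\Theta=\beta'>0,$$
$$\mathbb EF^2=\mathbb E|G|^2=\alpha^2+\beta^2+\beta'^2,\tag{6}$$
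$$\left(\mathbb EF_\Xi^2-\beta^2\right)\left(\tfrac12\mathbb E\|G_\Theta\|_{\rm HS}^2-\beta'^2\right)<\beta^2\beta'^2.\tag{7}$$
*For every $A>0$, there are random vectors $\xi,\theta\in\mathbb R^N$ such that $v=F(f,\nu,\xi)$ satisfies, with high probability,*
$$\|\widehat v-G(\widehat\omega,\widehat\theta)\|_2\le L^{-A}\sqrt N.\tag{8}$$
*Moreover, for each regular $H$ of the appropriate dimension, the averages of $H(f(x),\nu(x),\xi(x))$ over $x$ and of $H(\widehat\omega(m),\widehat\theta(m))$ over $m\ne0$ converge in probability to $\mathbb EH(Z,Z',\Xi)$ and $\mathbb EH(\Omega,\Theta)$, respectively.*

We first deduce Theorems 2 and 3 from Proposition 1 and Theorem 4.

*Proof of Theorems 2 and 3.* For Theorem 2, put $y=0$ and $Y=(Z-\mathbb E[Z\mid O=1])O$. For Theorem 3, put $Y=ZO+y(Z)(1-O)$. In both cases the objective is $J$, the variable $Z-Y$ is constant on $\{O=1\}$, and
$$\mathbb EY=0,\qquad \mathbb EYZ=\mathbb EY^2=\gamma\in(0,1).$$

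Write $\Delta=\Delta(\kappa)$ and $\sigma=\rho+(\kappa-1)r^2>0$. Let $\tau>0$ be the minimizer in Equation (2). Set $P=\min(|\Theta|,\tau)$ and $R=(|\Theta|-\tau)_+$. The first-order condition is $\sigma\tau=(1-\rho)\mathbb ER$. Since $P+R=|\Theta|$ and $PR=\tau R$, it gives
$$\Delta=\rho+(1-\rho)\mathbb ER|\Theta|,\qquad 1-\Delta=(1-\rho)\mathbb EP|\Theta|=\sigma\tau^2+(1-\rho)\mathbb EP^2.\tag{9}$$
In particular, $\rho<\Delta<1$.

For both functions $G$ used below, $G_\Theta$ is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts then gives
$$\tfrac12\mathbb E\|G_\Theta\|_{\rm HS}^2\le\tfrac12\mathbb E\operatorname{tr}G_\Theta=\beta'.\tag{10}$$
In both cases we define $\beta$ by $\beta^2=\mathbb E|G|^2-\alpha^2-\beta'^2$. It is positive because $G$ is not a linear combination of the orthonormal variables $X$ and $\Theta$.

*Recovery.* Suppose that $\Delta<q$. Choose $a>\tau$ with
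$$1-\Delta+\sigma(a^2-\tau^2)=(1-\Delta)^2/p,$$
and define
$$G=\begin{cases}a\operatorname{sgn}X,&X\ne0,\\ P\operatorname{sgn}\Theta,&X=0,\end{cases}\qquad F=\frac\alpha\gamma Y+\frac\beta q\,O\,\Xi.$$
Here $\alpha=ar$. By Equation (9), we have $\beta'=1-\Delta>p$ and $\mathbb E|G|^2+(\kappa-1)\alpha^2=\beta'^2/p$. Hence
$$\mathbb EF^2-\alpha^2-\beta^2=\frac pq(\kappa\alpha^2+\beta^2)=\frac pq\left(\frac{\beta'^2}p-\beta'^2\right)=\beta'^2,$$
which is Equation (6). By Equation (10), the left side of Equation (7) is at most $(p/q)\beta^2\beta'(1-\beta')$. This is less than $\beta^2\beta'^2$ because $\beta'>p$.

Apply Proposition 1, and put $w=G(\widehat\omega,\widehat\theta)/a$. Then $w=\operatorname{sgn}\widehat f$ on $S$, and $|w|\le\tau/a$ on $S^c$. On $M$, we have $v/a=(r/\gamma)y(f)$. For real $h$ supported in $M$, Parseval's identity therefore gives
$$\begin{aligned}J(f+h)-J(f)&\ge\operatorname{Re}\langle w-\widehat v/a,\widehat h\rangle+(1-\tau/a)\|\widehat h\|_{L^1(S^c)}\\&\ge(1-\tau/a)\|\widehat h\|_{L^1(S^c)}-a^{-1}L^{-A}\sqrt N\|h\|_2.\end{aligned}$$
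Since $\rho<\Delta<q$, Theorem 4 applies. If $A$ exceeds the exponent in that theorem, then with high probability the last expression is positive for every $h\ne0$.

*Failure.* Suppose that $\Delta>q$. Choose $a>\tau$ with
$$\Delta+\sigma(a^2-\tau^2)=\Delta^2/q,$$
and define
$$G=\begin{cases}\Theta-a\big(\operatorname{sgn}X+(\kappa-1)rX\big),&X\ne0,\\ R\operatorname{sgn}\Theta,&X=0,\end{cases}\qquad F=\frac{\alpha(Z-Y)}{1-\gamma}+\frac\beta p(1-O)\Xi.$$
Now $\alpha=-a\kappa r$, $\beta'=\Delta>q$, and
$$\mathbb E|G|^2=\rho+a^2\big(\rho+(\kappa^2-1)r^2\big)+(1-\rho)\mathbb ER^2.$$
It follows that $\mathbb E|G|^2+(\kappa^{-1}-1)\alpha^2=\beta'^2/q$, and so
$$\mathbb EF^2-\alpha^2-\beta^2=\frac qp\left(\frac{\alpha^2}\kappa+\beta^2\right)=\beta'^2.$$
The left side of Equation (7) is at most $(q/p)\beta^2\beta'(1-\beta')<\beta^2\beta'^2$. Thus Proposition 1 applies again.

The function $F$ has a constant value $c_0$ on $\{O=1\}$, so $h=v-c_0$ is supported in $M$. Subtracting $c_0$ changes the Fourier $L^1$ norm by $O(\sqrt N)$. For fixed $t>0$, we obtain
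$$N^{-1}\|\widehat f+t\widehat h\|_1\longrightarrow\mathbb E|X+tG|$$
in probability. The right derivative of this limit at $t=0$ is
$$-a\sigma+(1-\rho)\mathbb ER=\sigma(\tau-a)<0.$$
Hence, for a small fixed $t$, we have $\|\widehat f+t\widehat h\|_1\le\|\widehat f\|_1-cN$ with high probability. Every minimizer in Equation (1) then satisfies $\|\widehat g-\widehat f\|_1\ge cN$. The Cauchy–Schwarz inequality and $\|f\|_2^2/N\to1$ prove Theorem 2(ii).

In the setting of Theorem 3, we have $c_0=0$ and $\mathbb E[y'(Z)(1-O)F]=0$ for every $y'$ that is constant on the cells. The linear term therefore changes by $o(N)$ in probability between $f$ and $f+th$. So $f$ is not a minimizer. $\square$

To prove Proposition 1, we need two lemmas.

The *time basis* is the standard basis of $\mathbb R^N$. The *frequency basis* consists of the normalized sines and cosines of frequencies $1,\dots,n$. A real matrix has *time type* if it is diagonal. It has *frequency type* if it annihilates constants and preserves each of the $n$ sine–cosine planes.

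The affine maps $x\mapsto ax+b$, $a\ne0$, act on $\mathbb R^N$ by permutation matrices $T$. A vector $u$ or matrix $D$ depending on the seeds is *covariant* if applying $T$ to all seeds changes it to $Tu$ or $TDT^{-1}$, respectively. Covariance is preserved by coordinatewise maps in time and by equivariant coordinatewise maps in frequency. Since $N$ is prime, the affine group is doubly transitive. Consequently, every integrable covariant matrix satisfies
$$\mathbb ED=d_1I+d_2\Pi,\tag{11}$$
where $d_1,d_2$ are scalars and $\Pi$ is the projection onto constants.

Call a quantity *moderate* if it is at most $\exp(C(\log L)^2)$. For a random variable $V$, put $\|V\|_*=(\mathbb E|V|^L)^{1/L}$. Taking the maximum of $N$ random variables costs at most a factor $e$ in this norm.

**Lemma 1.** *Let $k\le C\log L$, and let $D_1,\dots,D_k$ be covariant matrices of alternating types, each with mean zero. Suppose that their operator norms, and their Lipschitz constants from the seeds to the Hilbert–Schmidt norm, are bounded by a moderate $K\ge1$. Let $u$ and $v$ be basis vectors of the types opposite to $D_1$ and $D_k$, respectively. If $k=0$, let $u,v$ have opposite types. Then*
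$$\|\langle u,D_1\cdots D_kv\rangle\|_*\le N^{-\frac12+o(1)}.$$
*If $k$ is odd, then also $|\mathbb E\operatorname{tr}(D_1\cdots D_k)|\le N^{\frac12+o(1)}$.*

*Proof.* We construct bounds $\epsilon_k$ valid for all such products of length at most $k$, starting with $\epsilon_0=\sqrt{2/N}$. Put $W=D_1\cdots D_k$ and $V=\langle u,Wv\rangle$.

In a directional derivative of $V$, the $i$th term is $\langle u_i,\dot D_iv_i\rangle$, where $u_i=D_{i-1}^T\cdots D_1^Tu$ and $v_i=D_{i+1}\cdots D_kv$. The matrix $\dot D_i$ is block diagonal with blocks of size at most two. Therefore
$$|\langle u_i,\dot D_iv_i\rangle|\le\sqrt2\,\max_b|\langle u_i,b\rangle|\;\|\dot D_i\|_{\rm HS}\|v_i\|_2,$$
where $b$ runs over the basis of the same type as $D_i$. Each $\langle u_i,b\rangle$ is covered by the induction hypothesis. Pisier's Gaussian inequality [15] states that $\|V-\mathbb EV\|_*\le C\sqrt L\,\||\nabla V|\|_*$. It yields
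$$\|V-\mathbb EV\|_*\le Ck\sqrt L\,K^k\epsilon_{k-1}.$$

To bound the mean, apply Equation (11) to $W$. We get $|d_1|,|d_2|\le2K^k$ and
$$\mathbb EV=d_1\langle u,v\rangle+O(K^k/N),\qquad d_1=N^{-1}\mathbb E\operatorname{tr}W+O(K^k/N).$$
If $k$ is even, then $|\langle u,v\rangle|\le\epsilon_0$. If $k=1$, then $\mathbb EW=0$. If $k\ge3$ is odd, write
$$\operatorname{tr}W=\operatorname{tr}\big((D_kD_1)(D_2\cdots D_{k-1})\big).$$
The matrix $D_kD_1$ is block diagonal of the type opposite to $D_2$ and $D_{k-1}$. The trace thus involves at most $2N$ entries covered by the induction hypothesis, and
$$|\mathbb E\operatorname{tr}W|\le2NK^2\epsilon_{k-2}.$$
In all cases we may take $\epsilon_k=Ck\sqrt L\,K^k\epsilon_{k-1}$. This gives $\epsilon_k\le\exp(C(\log L)^4)N^{-1/2}$. $\square$

The next lemma is a standard form of the second-order Poincaré inequality of Chatterjee [7].

**Lemma 2.** *Let $V=(V_1,\dots,V_d)$, with $d$ fixed, consist of centered smooth functions of the seeds. Suppose that $|\nabla V_i|\le K$ and $\mathbb E\|\nabla^2V_i\|_{\rm op}^2\le\delta^2$. Then $V$ can be coupled with a centered Gaussian vector $V'$ of the same covariance so that*
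$$(\mathbb E|V-V'|^2)^{1/2}\le CK^{2/3}(K\delta)^{1/6}.$$

*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and put $\Gamma_{ij}=\int_0^\infty e^{-t}\langle\nabla V_i,P_t\nabla V_j\rangle\,dt$. The Gaussian interpolation bound [14, Theorem 6.1.2] gives
$$|\mathbb E\phi(V)-\mathbb E\phi(V')|\le C\|\nabla^2\phi\|_\infty\sum_{i,j}\operatorname{Var}(\Gamma_{ij})^{1/2}.$$
The Poincaré inequality bounds each summand by $2K\delta$. Mollifying Lipschitz test functions at scale $\sqrt{K\delta}$ and using Kantorovich duality, we obtain a coupling with $\mathbb E|V-V'|\le C\sqrt{K\delta}$. Finally, interpolate with $\mathbb E|V-V'|^4\le CK^4$. $\square$

*Proof of Proposition 1.* Put
$$F^\circ=\frac{F-\alpha Z-\beta\Xi}{\beta'},\qquad G^\circ=\frac{G-\alpha X-\beta'\Theta}{\beta}.$$
Both have second moment one. The first is orthogonal to $1,Z,\Xi$, and the second to $X,\Theta$, in the real inner product. Equation (7) says that $\lambda_F\lambda_G<1$, where
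$$\lambda_F^2=\mathbb E(F^\circ_\Xi)^2,\qquad\lambda_G^2=\tfrac12\mathbb E\|G^\circ_\Theta\|_{\rm HS}^2.$$

*Step 1: Smoothing.* Let $\eta=L^{-B}$, with $B$ a large constant. We write $\varepsilon$ for quantities that are $O(\eta^c)$, where $c>0$ does not depend on $B$ or on the iteration step.

For a regular $H$, obtain $\widetilde H$ by cutting off outside the ball of radius $1/\eta$ and convolving with a radial bump of radius $\eta$. This preserves equivariance, and the first two derivatives of $\widetilde H$ are $O(\eta^{-3})$. If $V'$ is standard Gaussian and $\mathbb E|V-V'|^2\le s^2$, where $\eta\le s\le1$, then
$$\mathbb E|H(V)-H(V')|^2+\mathbb E|\widetilde H(V)-H(V')|^2\le Cs^c.\tag{12}$$
Indeed, use regularity on the event $|V-V'|\le\sqrt s$. Its complement has probability at most $s$ and is handled by linear growth, as is the cutoff.

Let $\widetilde F,\widetilde G,\widetilde\Phi$ be the smoothings of $F^\circ,G^\circ,\Phi$. Let $\widetilde f$ have Fourier coefficients $\widetilde\Phi(\widehat\omega(m))$ for $m\neq0$ and mean zero. Rescale $\widetilde\Phi$ by a factor $1+\varepsilon$ so that $\mathbb E\widetilde f(x)^2=1$. Then $\mathbb E|f(x)-\widetilde f(x)|^2=\varepsilon$.

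*Step 2: The iteration.* Starting from the seed $\xi_0$, define, for $0\le t\le C_B\log L$,
$$\begin{aligned}\theta_t&=s_t\big(\widetilde F(\widetilde f,\nu,\xi_t)-a_t\widetilde f-b_t\xi_t\big),\\ \widehat\xi_{t+1}&=s_t'\big(\widetilde G(\widehat\omega,\widehat\theta_t)-a_t'\widetilde\Phi(\widehat\omega)-b_t'\widehat\theta_t\big),\end{aligned}\tag{13}$$
with $\widehat\xi_{t+1}(0)=0$. The six real constants are deterministic and are chosen as follows.

- The constants $a_t,b_t,b'_t$ make the partial Jacobians $\partial\theta_t/\partial\widetilde f$, $\partial\theta_t/\partial\xi_t$, and $\partial\xi_{t+1}/\partial\theta_t$ have mean zero. Equation (11) shows that one scalar suffices for each.
- The constant $a'_t$ makes $\mathbb E\xi_{t+1}(x)\widetilde f(x)=0$.
- The constants $s_t,s_t'>0$ make $\mathbb E|\widehat\theta_t(m)|^2=1$ for $m\ne0$, and $\mathbb E\xi_{t+1}(x)^2=1$.

All these vectors are covariant. We prove inductively that the constants are well defined and bounded by $2$. As long as this holds, the vectors and the partial Jacobians have moderate Lipschitz constants.

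*Step 3: The coordinates are nearly Gaussian.* Regard $\theta_t$ as a node of time type, and $\widetilde f$ and $\xi_t$, $t\ge1$, as nodes of frequency type. Each node is a coordinatewise function, in its own basis, of seeds and of earlier nodes of the opposite type.

Let $V=\langle u,z\rangle$, where $z$ is a node and $u$ is a basis vector of the opposite type. Let $z'$ be $z$ or an earlier node. By the chain rule, the total derivative $\partial V/\partial z'$ is a sum of $O(\log L)$ row vectors $u^TD_1\cdots D_k$. Here the $D_i$ are the centered partial Jacobians from Step 2. Their types alternate, and the last has the type opposite to $z'$. Lemma 1 therefore gives, in the basis belonging to $z'$,
$$\Big\|\max_i|\partial V/\partial z'_i|\Big\|_*\le N^{-\frac12+o(1)}.\tag{14}$$

The second-order chain rule reads
$$\nabla^2V=\sum_{z'}\mathcal J_{z'}^T\Big(\sum_i\frac{\partial V}{\partial z'_i}\nabla^2\phi_{z',i}\Big)\mathcal J_{z'}.$$
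Here $\phi_{z',i}$ expresses $z'_i$ in terms of the inputs of that node, and $\mathcal J_{z'}$ is the Jacobian of those inputs with respect to the seeds. The middle matrix is block diagonal. Equation (14) thus gives
$$\mathbb E\|\nabla^2V\|_{\rm op}^2\le N^{-1+o(1)},$$
so Lemma 2 applies to any fixed number of these coordinates and of seed coordinates. They are centered by covariance.

It remains to identify their covariances. The seed coordinate $\nu(x)$ enters directly only the $x$th coordinates of time nodes. Likewise, $\widehat\omega(m)$ enters directly only the $m$th blocks of frequency nodes. Gaussian integration by parts and Equation (14) show that the covariances of $\xi_t(x)$ with $\nu(x)$, and of $\widehat\theta_t(m)$ with $\widehat\omega(m)$, are at most $N^{-1/2+o(1)}$. By Equation (11), the matrices $\mathbb E\theta_t\theta_{t'}^T$ are scalar on each sine–cosine plane.

Together with the normalizations in Step 2, this gives couplings, with mean-square error at most $N^{-1/10}$, of
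$$(\widetilde f,\nu,\xi_t,\xi_{t+1})(x)\ \text{ with }\ (Z,Z',\Xi,\Xi'),\qquad(\widehat\omega,\widehat\theta_t,\widehat\theta_{t+1})(m)\ \text{ with }\ (\Omega,\Theta,\Theta').\tag{15}$$
The pairs $(\Xi,\Xi')$ and $(\Theta,\Theta')$ are jointly Gaussian with standard marginals and scalar correlation. They are independent of $(Z,Z')$ and $\Omega$, respectively. During the induction, we omit coordinates that have not yet been constructed.

*Step 4: The constants.* The first derivatives of $\widetilde F$ and $\widetilde G$ are $L^{O(1)}$-Lipschitz. By Equation (15), their expectations may be computed under the Gaussian law with error $N^{-c}$. Integration by parts, Equation (12), and the orthogonality properties of $F^\circ,G^\circ$ give $a_t,b_t,b_t'=\varepsilon$. Parseval's identity and $G^\circ\perp X$ similarly give $a'_t=\varepsilon$.

Both brackets in Equation (13) consequently have coordinates of second moment $1+\varepsilon$. The average over $x$ of the first bracket has mean $\varepsilon$, since $\mathbb EF^\circ=0$. Its variance is at most $N^{-1+o(1)}$ by the Poincaré inequality. So the zero frequency is negligible, and $s_t,s_t'=1+\varepsilon$.

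These bounds are uniform in $t$, because Step 3 uses only the exact normalizations and the bound $2$ on earlier constants. This closes the induction.

*Step 5: Convergence.* If $\Xi,\Xi'$ have correlation $\varrho\in[-1,1]$, expand in Hermite polynomials and use $1-\varrho^k\le k(1-\varrho)$. This gives
$$\mathbb E|F^\circ(Z,Z',\Xi)-F^\circ(Z,Z',\Xi')|^2\le\lambda_F^2\,\mathbb E|\Xi-\Xi'|^2.$$
The same argument applies to $G^\circ$, with constant $\lambda_G^2$. Put $d_t^2=\mathbb E|\xi_{t+1}(x)-\xi_t(x)|^2$. Equations (12), (13), and (15) imply
$$d_{t+1}\le\lambda_F\lambda_Gd_t+\varepsilon.$$
Since $d_0\le2$, we have $d_t=\varepsilon$ for some $t=O_B(\log L)$. Take $\xi=\xi_t$ and $\theta=\theta_t$. With errors $\varepsilon$ in the norm $(N^{-1}\mathbb E\|\cdot\|_2^2)^{1/2}$,
$$\widehat v\approx\alpha\widehat f+\beta\widehat\xi_t+\beta'\widehat\theta_t\approx\alpha\widehat f+\beta\widehat\xi_{t+1}+\beta'\widehat\theta_t\approx G(\widehat\omega,\widehat\theta_t).$$
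For large $B$, Markov's inequality proves Equation (8).

For the assertion about averages, replace $H$ by $\widetilde H$ and $f$ by $\widetilde f$ using Equation (12). The resulting averages have the required limiting means by Equation (15). Their variances are at most $N^{-1+o(1)}$ by the Poincaré inequality. $\square$

It remains to prove Theorem 4. We begin with the version in which no frequencies are omitted. The proof uses Maurey's empirical method, as in [17].

**Lemma 3.** *With high probability, every $h$ supported in $M$ satisfies $\|\widehat h\|_1\ge L^{-3}\sqrt N\|h\|_2$.*

*Proof.* Fix a nonzero Lipschitz function $\psi:\mathbb R^2\to[0,1]$ supported in $\mathcal O$. Condition on the amplitudes $|\widehat f(m)|$. With high probability, they are at most $C\sqrt L$ and their mean square lies in $[1/2,2]$. The central limit theorem then gives $\mathbb E\psi(f(x),\nu(x))\ge c$.

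Write the uniform phases as Lipschitz functions of independent real Gaussians. For a fixed set $E$, the sum $\sum_{x\in E}\psi(f(x),\nu(x))$ is $C\sqrt{L|E|}$-Lipschitz in these Gaussians and $\nu$. It vanishes if $E\subset M$. Gaussian concentration therefore gives the conditional bound
$$\Pr(E\subset M)\le\exp(-c|E|/L).\tag{16}$$

Suppose that $h$ is supported in $M$, with $\|h\|_2=1$ and $\|\widehat h\|_1<L^{-3}\sqrt N$. Then $\|h\|_\infty\le L^{-3}$. For some dyadic $t\in[(4\sqrt N)^{-1},L^{-3}]$, we have $|h|>t$ at no fewer than $c/(Lt^2)$ points.

The function $h$ lies in the convex hull of the $4N$ functions $2L^{-3}i^je^{2\pi imx/N}$. By random sampling and Hoeffding's inequality, an average $h'$ of $\lceil CL^{-5}t^{-2}\rceil$ of them satisfies $\|h-h'\|_\infty\le t/3$. Thus $E=\{|h'|>t/2\}$ is contained in $M$, and $|E|\ge c/(Lt^2)$.

For each $t$, there are at most $\exp(CL^{-4}t^{-2})$ such averages. By Equation (16), the total probability is at most
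$$\sum_t\exp\big(CL^{-4}t^{-2}-cL^{-2}t^{-2}\big)=o(1).\qquad\square$$

*Proof of Theorem 4.* Put $\epsilon=L^{-2}$. Let $X^+$ be nonzero with probability $\rho/(1-\epsilon)$ and have the same conditional law as $X$ when nonzero. Represent it as $\Phi^+(\Omega)$, as before. The regularity constants of $\Phi^+$ are uniform in $N$. For this proof, we realize $f$ by
$$\widehat f(m)=(1-e_m)\Phi^+(\widehat\omega(m)),\qquad1\le m\le n,$$
where the $e_m$ are independent Bernoulli variables of mean $\epsilon$, independent of the seeds.

Smooth $\Phi^+$ as in Step 1, with mean-square error at most $L^{-2}$ and Lipschitz constant $L^{O(1)}$. Let $f^+$ be the series obtained by applying this smoothing to $\widehat\omega(m)$, $m\neq0$. For $1\le m\le n$, the Fourier coefficients of $f-f^+$ are independent and rotation-invariant, with second moments $O(L^{-2})$. Conditioning on their moduli and applying Hoeffding's inequality gives
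$$\|f-f^+\|_\infty\longrightarrow0\quad\text{in probability}.\tag{17}$$

Choose a Lipschitz function $\psi$ with compact support in the interior of $\mathcal O$. Choose a radial Lipschitz function $\chi$ with compact support in the interior of $\{\Phi=0\}$. Both take values in $[0,1]$. Since $q+(1-\rho)>1$, we may arrange that
$$\overline\psi=\mathbb E\psi(f^+(0),\nu(0)),\qquad\overline\chi=\mathbb E\chi(\Omega)$$
satisfy $\overline\psi+\overline\chi\ge1+c$ for large $N$. Also, $\Phi^+$ vanishes on the support of $\chi$ for large $N$.

Let $D_1$ be multiplication by $1-\psi(f^+,\nu)/\overline\psi$. Let $D_2$ be the Fourier multiplier equal to $1-\chi(\widehat\omega(m))/\overline\chi$ for $m\ne0$ and to zero at $m=0$. These symmetric matrices satisfy the hypotheses of Lemma 1, as do $D_i^2-\mathbb ED_i^2$. Moreover, $\mathbb ED_i^2\preceq v_iI$, where
$$v_1=1/\overline\psi-1,\qquad v_2=1/\overline\chi-1,\qquad v_1v_2\le1-c.$$

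If $D_iV$ is an alternating product of length $O(\log L)$, the trace bound in Lemma 1 gives
$$\mathbb E\|D_iV\|_{\rm HS}^2\le v_i\mathbb E\|V\|_{\rm HS}^2+\mathbb E\operatorname{tr}\big(V^T(D_i^2-\mathbb ED_i^2)V\big)\le v_i\mathbb E\|V\|_{\rm HS}^2+N^{\frac12+o(1)}.$$
Put $W=D_2D_1$. Iterating, we find $\ell=O(\log L)$ such that
$$\mathbb E\|W^\ell\|_{\rm HS}\le L^{-6}\sqrt N.\tag{18}$$

For $0<\delta\le L^{-6}$, define
$$\mathcal K=\left\{h\in\mathbb R^N:\ \|h\|_2\le1,\ D_1h=h,\ \|\widehat{(I-D_2)h}\|_1\le\delta\sqrt N\right\}.$$
This set depends only on the seeds, so it is independent of the $e_m$. Every $h\in\mathcal K$ satisfies
$$h=W^\ell h+\sum_{j<\ell}W^j(I-D_2)h.$$
The matrix $\sum_{j<\ell}W^j$ has operator norm at most $C^\ell$. Thus, for an independent standard Gaussian vector $\zeta$, Equation (18) and the bound for the maximum of $N$ Gaussians give
$$\mathbb E\sup_{h\in\mathcal K}\langle\zeta,h\rangle\le L^{-6}\sqrt N+C^{\ell+1}\sqrt L\,\delta\sqrt N.$$
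Choose $\delta=L^{-C'}$ so that this is at most $2L^{-6}\sqrt N$. The map $h\mapsto(|\widehat h(m)|)_{m=1}^n$ is a contraction. Symmetrization and the Sudakov–Fernique inequality, applied conditionally on the seeds, now yield
$$\mathbb E\sup_{h\in\mathcal K}\sum_{m=1}^n(\epsilon-e_m)|\widehat h(m)|\le CL^{-6}\sqrt N.\tag{19}$$

Suppose that a real unit vector $h$ is supported in $M$ and satisfies $\|\widehat h\|_{L^1(S^c)}\le\overline\chi\delta\sqrt N$. By Equation (17), with high probability $\psi(f^+,\nu)$ vanishes on $M$, so $D_1h=h$. The multiplier $I-D_2$ vanishes on $S$ and is bounded by $1/\overline\chi$. Hence $h\in\mathcal K$.

If $e_m=1$, then $m\notin S$. On the event in Lemma 3, it follows that
$$\sum_{m=1}^n(\epsilon-e_m)|\widehat h(m)|\ge\frac\epsilon2\big(L^{-3}\sqrt N-1\big)-\delta\sqrt N\ge\frac14L^{-5}\sqrt N.$$
The supremum in Equation (19) is nonnegative because $0\in\mathcal K$. Markov's inequality shows that such an $h$ exists with probability $o(1)$. This proves Equation (5). $\square$

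## 3. Numerical Values

Suppose that the nonzero amplitudes are equal, so that $r^2=\rho$. Then $\Delta$ increases with $\rho$, and recovery holds below a critical density $\rho_*$. Put $m(\tau)=\int_\tau^\infty e^{-t^2}dt$. The first-order condition and Equation (9) show that $\rho_*$ is determined by
$$\frac{\rho_*}{1-\rho_*}=\frac{m(\tau)}{\kappa\tau},\qquad(1-\rho_*)\big(1-e^{-\tau^2}+\tau m(\tau)\big)=p.$$
The following table gives rounded solutions for $p=1/3$. These are evaluations of the formula, not simulations.

| Deleted values | Method | $\kappa$ | $\rho_*$ |
|---|---|---|---|
| Top or bottom third | Equation (1) | 4.42 | 0.18 |
| Random third | Equation (1) | 1 | 0.36 |
| Top or bottom third | Equation (4), trivial partition | 0.21 | 0.52 |
| Middle third | Equation (1) | 0.04 | 0.61 |

The first two rows establish, in this model, the disadvantage of deleting extreme values that was observed in [2]. The third row shows that a change of objective more than removes it. If $S$ is known, Theorem 4 shows that the observed values determine $f$ for every $\rho<2/3$ in all four cases.

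The last row differs from the experiment in [2], where deleting the middle third was worse than deleting at random. A plausible reason is that inflation data vary slowly, so deleting a range of values creates long gaps. The series in Definition 1 have a flat expected spectrum and do not model this effect. The threshold for spectra concentrated at low frequencies remains open. So does the extension to composite $N$, since our proof uses primality through Equation (11).
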